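# A near-optimal outer space algorithm for linear multiplicative problems with many factors and fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a product of real powers of positive affine functions over a polytope. First, a projective change of variables confines the nonconvexity to the factors with positive exponents. We describe these factors by their projective rank $r$, total exponent $W$ and logarithmic range $L$. Next, we give an outer space branching rule based on shallow cuttings. For fixed $r$, once the initial rectangle is known, the resulting algorithm approximates the minimum within a factor $e^\epsilon$ by solving $O(M^r(2+\ln M)^{r(r+1)})$ convex programs, where $M=1+L\sqrt{W/\epsilon}$. This bound holds however many factors there are. For a plain product of $p$ factors with $L\ge1$ and $\epsilon\le 1$, $O(L^r(p/\epsilon)^{r/2})$ linear programs suffice when $r\le3$, and an extra factor $(2+\ln p)^{\lfloor r/2\rfloor-1}$ suffices when $r\ge4$. Finally, for $\epsilon\le W/(r+1)$ we show that any algorithm that accesses the polytope through convex subproblems needs order $M^r$ of them in the worst case.

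**Keywords:** global optimization; linear multiplicative problem; outer space; shallow cutting; oracle complexity

**Mathematics Subject Classification:** 90C26, 90C60

## 1. Introduction

The subject of this paper is the problem

$$(\mathrm{LMP}):\quad \min\ f(y)=\prod_{i=1}^p u_i(y)^{\alpha_i}\quad\text{s.t.}\quad y\in\mathcal Y=\{y\in\mathbb R^n\mid Ay\le b\}.$$

Here $\mathcal Y$ is nonempty and bounded, each $u_i(y)=c_i^Ty+d_i$ is positive on $\mathcal Y$, and each $\alpha_i$ is a nonzero real number. Let $f^*$ be the optimal value. As in [1], a feasible point $\hat y$ is a *global $\epsilon$-optimal solution* if $\ln f(\hat y)\le\ln f^*+\epsilon$.

LMP is NP-hard even for two factors [2]. Methods for it include branch-and-bound [1, 3–5], parametrization with outer approximation [6], and approximation schemes on geometric grids [7–9]. Huang and Gao [1, Theorem 6] bound the number of iterations of their outer space algorithm by

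$$2^{\,p\lceil\log_2(p\theta\lambda\Omega/\epsilon)\rceil}-1\ \approx\ (p\theta\lambda\Omega/\epsilon)^p. \tag{1.1}$$

Here $\theta=2\max_i|\alpha_i|$, $\Omega$ is the longest edge of their initial rectangle, and $1/\lambda$ is its smallest lower endpoint. Zhang [5] branches only on the factors with positive exponents. The schemes [7–9] depend logarithmically on the range of the factors, but for a product their exponent still grows with $p$. This is so even for linearly dependent factors, because the product need not be monotone in a basis of them.

In this paper we determine the worst-case number of subproblems for fixed rank, up to logarithmic factors, jointly in all the other parameters. Let

$$I^+=\{i\mid\alpha_i>0\},\qquad I^-=\{i\mid\alpha_i<0\},\qquad \sigma=\sum_i\alpha_i.$$

We choose a reference function $u_0(y)=c_0^Ty+d_0$ and an index set $J$ as follows.

- If $\sigma<0$, let $u_0\equiv1$ and $J=I^+$.
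- If $\sigma\ge0$, let $u_0=u_{i_0}$ for an index $i_0$ of largest exponent, and let $J=I^+\setminus\{i_0\}$.

For $i\in J$, let $\underline t_i$ and $\bar t_i$ be the minimum and maximum of $u_i/u_0$ on $\mathcal Y$. Define

$$q=|J|,\qquad r=\dim\operatorname{span}\{u_i\mid i\in J\cup\{0\}\}-1,\qquad W=\sum_{i\in J}\alpha_i,\qquad L=\max_{i\in J}\ln\frac{\bar t_i}{\underline t_i}.$$

The problem is convex after a change of variables when $q=0$, so assume $q\ge1$. In the notation of (1.1),

$$r\le\min\{q,n\},\qquad W\le p\theta/2,\qquad L\le2\ln(1+\lambda\Omega).$$

Put

$$M=1+L\sqrt{W/\epsilon},\qquad \Lambda=2+\min\{\ln M,\ \ln q,\ L\},\qquad \beta(r)=\max\{0,\lfloor r/2\rfloor-1\}.$$

Our main result, Theorem 4, states that after $2q$ initial linear programs the number of iterations is at most the smaller of

$$C_r\,M^r\Lambda^{r(r+1)} \tag{1.2}$$

and

$$C_r\,(1+L)^r(q+W/\epsilon)^{r/2}(2+\ln q)^{\beta(r)}, \tag{1.3}$$

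where $C_r$ depends only on $r$. Each iteration solves one linearly constrained convex program, or one linear program if all exponents are positive.

For fixed $r$, the result has the following advantages over existing bounds.

(1) Bound (1.2) is at most $C_rM^r(2+\ln M)^{r(r+1)}$, which does not involve the number of factors. For example, the geometric mean of any number of factors needs $(1+L/\sqrt\epsilon)^r$ iterations, up to logarithms.

(2) For unit exponents, $L\ge1$ and $\epsilon\le1$, bound (1.3) is $O(L^r(p/\epsilon)^{r/2}(2+\ln p)^{\beta(r)})$.

(3) The factors with negative exponents may have any number, rank and range.

(4) For $\epsilon\le W/(r+1)$, Theorem 5 gives a lower bound of order $M^r$ in the oracle model. Hence (1.2) is optimal up to its power of $\Lambda$. For $r\le 3$, $L\ge1$ and $\epsilon\le W/\max\{q,r+1\}$, bound (1.3) is optimal up to a constant.

The power $\epsilon^{-r/2}$ alone is not the difficulty. It is the familiar second-order rate of Dudley [10] and Vavasis [11], and an elementary grid attains it at the price of a factor $\binom qr$ (Remark 2). For unit exponents that grid has order $p^{3r/2}$ points, whereas the true order is $p^{r/2}$ up to logarithms. In the other direction, Haussler's packing theorem [12] gives nets for the metric (2.1) below whose size is independent of $q$, but of order $M^{2r}$.

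Our contribution is to remove the factor $\binom qr$ while keeping the exponent $r$. The main tool is Matoušek's shallow cutting theorem [13], which rests on McMullen's upper bound theorem [14]. The closest geometric work we know is that of Vernicos and Walsh [15], who bound Hilbert volumes in a polytope by its number of flags.

Section 2 gives the equivalent problem and the subproblems. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Equivalent problem and its convex approximation problem

We use the transformation $(x,s)=(y,1)/u_0(y)$ of Charnes and Cooper [16]. Define

$$\mathcal X=\{(x,s)\mid Ax\le bs,\ s\ge0,\ c_0^Tx+d_0s=1\},\qquad t_i(x,s)=c_i^Tx+d_is,$$

and consider

$$(\mathrm{ELMP}):\quad\min_{(x,s)\in\mathcal X}\ \sum_{i\in J}\alpha_i\ln t_i+g(x,s),\qquad g(x,s)=\sum_{i\in I^-}\alpha_i\ln t_i-\sigma\ln s.$$

**Theorem 1.** *The transformation is a bijection from $\mathcal Y$ onto $\mathcal X$ that carries $\ln f$ to the objective of ELMP. The function $g$ is convex on $\mathcal X$.*

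*Proof.* Since $\mathcal Y$ is nonempty and bounded, $Ax\le0$ forces $x=0$. Hence $s>0$ on $\mathcal X$, and $y=x/s$ is the inverse map. From $u_i=t_i/s$ we get $\ln f=\sum_i\alpha_i\ln t_i-\sigma\ln s$. If $\sigma\ge0$, then $t_{i_0}\equiv1$ and $-\sigma\ln s$ is convex. If $\sigma<0$, then $s\equiv1$. In both cases the terms with $i\in I^-$ are convex. □

The initial rectangle $\mathcal H^0=\prod_{i\in J}[\underline t_i,\bar t_i]$ is found by $2q$ linear programs over $\mathcal X$. The set

$$\mathcal E=\{(t_i(x,s))_{i\in J}\mid (x,s)\in\mathbb R^{n+1},\ c_0^Tx+d_0s=1\}$$

is an affine space of dimension $r$. Our outer space is the polytope $\mathcal P=\mathcal H^0\cap\mathcal E$, which contains the image of $\mathcal X$. We give it the metric

$$\rho^0(t,z)=\Big(\sum_{i\in J}\alpha_i\ln^2(t_i/z_i)\Big)^{1/2}. \tag{2.1}$$

For $z\in\mathcal P$, replacing each concave term by its tangent gives the convex program

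$$(\mathrm{CP}(z)):\quad\nu(z)=\min_{(x,s)\in\mathcal X}\ \Phi_z(x,s),\qquad \Phi_z=\sum_{i\in J}\alpha_i\Big(\ln z_i+\frac{t_i}{z_i}-1\Big)+g.$$

Call a finite set $Z\subseteq\mathcal P$ *admissible* if for every $t\in\mathcal P$ some $z\in Z$ satisfies

$$\rho^0(t,z)^2\le\epsilon/2\qquad\text{and}\qquad t_i\le e\,z_i\ \text{ for all } i\in J.$$

**Theorem 2.** *We have $\ln f(x/s)\le\Phi_z(x,s)$ on $\mathcal X$. If $Z$ is admissible, then $\min_{z\in Z}\nu(z)\le\ln f^*+\epsilon/2$.*

*Proof.* With $a_i=\ln(t_i/z_i)$,

$$\Phi_z-\ln f=\sum_{i\in J}\alpha_i(e^{a_i}-1-a_i)\ge0.$$

For $a\le1$ we have $e^a-1-a\le a^2$. Apply this at an optimal point, with the $z$ supplied by admissibility. □

**Remark 1.** If $I^-=\emptyset$, put $z_{i_0}=1$. Jensen's inequality and $\ln a\le a-1$ give

$$\ln f(y)\le\sum_i\alpha_i\ln z_i+\sigma\ln\Big(\frac1\sigma\sum_i\frac{\alpha_iu_i(y)}{z_i}\Big)\le\Phi_z(x,s).$$

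So a solution $y$ of the linear program $\min_{\mathcal Y}\sum_i\alpha_iu_i/z_i$ satisfies $\ln f(y)\le\nu(z)$, and this program can replace $\mathrm{CP}(z)$. This is the classical parametrization used in [6].

**Remark 2.** Let $h=\min\{1,\sqrt{\epsilon/(2W)}\}$, and cut each edge of $\mathcal H^0$ by a geometric grid of ratio $e^h$. The vertices of the intersections of the resulting boxes with $\mathcal E$ form an admissible set. Each vertex is determined by grid values of $r$ coordinates, so there are at most $\binom qr(2+L/h)^r$ of them. This explicit bound is the better one to use when $q$ is close to $r$.

## 3. Outer space algorithm and its property analysis

It remains to construct a small admissible set. In this section $C$ denotes positive constants that depend only on the dimension, and may change from line to line.

### 3.1. Branching operation

The branching is recursive, so we describe it for general data. A *system* $\mathcal S$ of type $(d,q,\ell,W)$, with $\ell\ge1$ and $W>0$, consists of:

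- a nonempty polytope $P$ of dimension at most $d$;
- at most $q$ affine functions $v_i$, positive on $P$, with $\max_Pv_i\le e^\ell\min_Pv_i$;
- weights $w_i\ge0$ of total at most $W$.

Its pseudometric is

$$\rho_{\mathcal S}(x,x')=\Big(\sum_iw_i\ln^2\frac{v_i(x)}{v_i(x')}\Big)^{1/2}.$$

For $\delta>0$ and $0<\gamma<1$, a *$(\delta,\gamma)$-net* is a finite set $Z\subseteq P$ such that every $x\in P$ has some $z\in Z$ with

$$\rho_{\mathcal S}(x,z)\le\delta\qquad\text{and}\qquad z\in(1-\gamma)x+\gamma P.$$

The second condition prevents any function that is positive on $P$ from being much smaller at $z$ than at $x$, however small its weight.

Suppose $\dim P=d\ge1$, and identify the affine hull of $P$ with $\mathbb R^d$. Take a simplex of largest volume in $P$, with vertices $x^0,\dots,x^d$ and barycentric coordinates $\mu_0,\dots,\mu_d$. Maximality gives $|\mu_j|\le1$ on $P$. Hence the simplex $\Sigma=\{x\mid\mu_j(x)\le1\text{ for all }j\}$ contains $P$, and

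$$v_i=\sum_j\mu_j\,v_i(x^j)\le(d+1)\max_Pv_i\quad\text{on }\Sigma. \tag{3.1}$$

We say that $v_i$ *conflicts* with a simplex if it is negative somewhere on it.

**Lemma 1** (shallow cuttings [13]). *For every $B\ge1$, the polytope $P$ can be covered by at most $CB^{\lfloor d/2\rfloor}$ $d$-simplices contained in $\Sigma$, such that the functions conflicting with any one of them have total weight at most $W/B$.*

This is the level-zero case of the shallow cutting theorem. That theorem says that, for $1\le B\le N$, one cell of an arrangement of $N$ hyperplanes in $\mathbb R^d$ can be covered by $O(B^{\lfloor d/2\rfloor})$ simplices, the interior of each being crossed by at most $N/B$ of the hyperplanes.

To obtain Lemma 1, repeat each hyperplane $v_i=0$ in proportion to $w_i$, up to rounding, and treat degeneracies by the usual perturbation. Intersect the simplices with $\Sigma$, triangulate, and keep the full-dimensional pieces that meet $P$. If $v_i$ conflicts with such a piece, its hyperplane crosses the interior of the piece. For fixed $d$ the construction takes polynomial time.

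For a $d$-simplex $\Delta\subseteq\Sigma$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, put

$$\tau=\frac{e^{-\ell}}{(d+1)^2},\qquad\xi_j^\Delta=\lambda_j+\tau.$$

On $\Delta$, the function $\ln\xi_j^\Delta$ ranges over an interval of length $\ln(1+1/\tau)\le C\ell$. These $d+1$ functions control all the functions that do not conflict with $\Delta$.

**Lemma 2.** *If $v_i$ does not conflict with $\Delta$, then for $x,x'\in P\cap\Delta$ and every vector $\zeta$,*

$$\Big|\ln\frac{v_i(x)}{v_i(x')}\Big|\le2\max_j\Big|\ln\frac{\xi^\Delta_j(x)}{\xi^\Delta_j(x')}\Big|,\qquad|\zeta^T\nabla\ln v_i(x)|\le2\max_j|\zeta^T\nabla\ln\xi_j^\Delta(x)|.$$

*Proof.* Write $v_i=\sum_j\pi_j\lambda_j$. The $\pi_j$ are the values of $v_i$ at the vertices of $\Delta$, so (3.1) gives $0\le\pi_j\le(d+1)e^\ell\min_Pv_i$. Thus

$$\tilde v=\sum_j\pi_j\xi_j^\Delta=v_i+c,\qquad 0\le c=\tau\sum_j\pi_j\le\min_Pv_i.$$

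For $a\ge c$ we have $1/a\le2/(a+c)$. Hence the increments and derivatives of $\ln v_i$ on $P$ are at most twice those of $\ln\tilde v$ in absolute value. Finally, $\tilde v(x)/\tilde v(x')$ is a convex combination of the ratios $\xi^\Delta_j(x)/\xi^\Delta_j(x')$, and $\nabla\ln\tilde v$ is a convex combination of the $\nabla\ln\xi_j^\Delta$. □

We now define $\mathrm{Branch}(\mathcal S,\delta,\gamma)$. If $P$ is a point, it returns that point. Otherwise let $d=\dim P$ and

$$m=\max\{1,\ell\sqrt W/\delta\}.$$

Let $K$ be the least integer with $2^K>\min\{2q,32m^2\}$, and put

$$\delta'=\frac\delta{4K},\qquad\gamma'=\frac\gamma{K+1},\qquad\omega_k=4W2^{-k},\qquad h_k=\frac{\delta'}{\sqrt{\omega_k}}.$$

The branching rules are as follows.

(i) Add $W/q$ to every weight. The total weight is now at most $2W$. For $k=1,\dots,K$, let $\Xi_k$ be the cover from Lemma 1 with $B=2^k$. The conflict weight of each of its simplices is at most $2W2^{-k}$.

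(ii) Choose an affine function $\phi$ with $\phi(P)=[0,1]$. The hyperplanes of *level $0$* are those on which $\phi$ is a multiple of $\gamma'/2$. For each one that meets $P$, form a child by restricting the system, with the new weights, to that hyperplane.

(iii) For $\Delta\in\Xi_k$, let $\mathcal S_\Delta$ be the following system on $P\cap\Delta$. It contains the functions conflicting with $\Delta$, with their weights, and $\xi_0^\Delta,\dots,\xi_d^\Delta$, with weight $4\omega_k$ each. The hyperplanes of *level $k$* belonging to $\Delta$ are
$$\xi_j^\Delta=\tau e^{ah_k},\qquad j=0,\dots,d,\quad a=0,1,2,\dots$$
For each one that meets $P\cap\Delta$, form a child by restricting $\mathcal S_\Delta$ to it.

(iv) Return the union of $\mathrm{Branch}(\mathcal S',\delta',\gamma')$ over all children $\mathcal S'$.

A child of level $0$ has type $(d-1,q,\ell,2W)$. A child of level $k\ge1$ has type $(d-1,q+d+1,C\ell,C\omega_k)$. Thus the higher levels have more simplices but less weight in each, and these two effects will cancel.

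### 3.2. Compression technique

Before branching, we may replace the factors by a shorter list.

**Lemma 3.** *Let $L>0$. One can construct a system $\mathcal S^0$ on $\mathcal P$, of type $(r,q',\ell,W')$, such that*

$$\rho^0\le\rho_{\mathcal S^0},\qquad q'\le\min\{q,e^{C(1+L)}\},\qquad\ell\sqrt{W'}\le CL\sqrt W.$$

*Proof.* If $L\ge1$, start with $v_i=t_i/\underline t_i$, $w_i=\alpha_i$ and $\ell=L$. If $L<1$, start with

$$v_i=1+\frac{t_i-\underline t_i}{L\underline t_i}\in[1,e],\qquad w_i=e^2L^2\alpha_i,\qquad \ell=1.$$

In the second case an increment of $\ln t_i$ is at most $L$ times that of $v_i$, hence at most $eL$ times that of $\ln v_i$. In both cases $1\le v_i\le e^\ell$ on $\mathcal P$, and the first and third assertions hold.

Let $d=\dim\mathcal P$ and $q_0=((2d+2)e^\ell)^{d+1}$. If $q\le q_0$, we are done.

Otherwise, round the values $v_i(x^0),\dots,v_i(x^d)$ up or down to multiples of $1/(2d+2)$ in all possible ways. This gives at most $2^{d+1}$ affine functions whose convex hull contains $v_i$. Since $|\mu_j|\le1$, each differs from $v_i$ by at most $1/2$ on $\mathcal P$. So each is positive and has logarithmic range at most $\ell+2$.

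At most $q_0$ distinct functions arise over all $i$. Give each of them the total weight of the $v_i$ that produced it. The total weight grows by a factor of at most $2^{d+1}$. The pseudometric does not decrease, because $v_i(x)/v_i(x')$ is a convex combination of the corresponding ratios of its roundings. □

### 3.3. Outer space algorithm

Let $\mathcal S^1$ be the system on $\mathcal P$ with functions $t_i$ and weights $1+\alpha_i/\epsilon$, $i\in J$. It has type $(r,q,1+L,q+W/\epsilon)$. Write $\rho^1$ for its metric.

**Step 0.** Compute $\mathcal H^0$ and $\mathcal P$. If $\mathcal P$ is a point, put $Z=\mathcal P$ and go to Step 3.

**Step 1.** Construct $\mathcal S^0$ by Lemma 3, and let $Z_0=\mathrm{Branch}(\mathcal S^0,\sqrt{\epsilon/2},1/2)$.

**Step 2.** Let $Z_1$ be a maximal subset of $\mathrm{Branch}(\mathcal S^1,1/4,1/2)$ whose pairwise $\rho^1$-distances exceed $1/4$. Let $Z$ be the smaller of $Z_0$ and $Z_1$.

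**Step 3.** For each $z\in Z$, solve $\mathrm{CP}(z)$ to additive accuracy $\epsilon/2$, and record $y=x/s$. This is one *iteration*.

**Step 4.** Return the recorded point with the least value of $f$.

### 3.4. Convergence analysis

We first fix some notation, using the weights of rule (i). Given $x\in P$, choose $\Delta_k\in\Xi_k$ containing $x$ for each $k$. The covers need not be nested.

Let $I_k$ be the set of indices $i$ such that $v_i$ conflicts with $\Delta_1,\dots,\Delta_{k-1}$ but not with $\Delta_k$. Let $I_\infty$ be the set of those that conflict with all of $\Delta_1,\dots,\Delta_K$. These classes partition the indices, and

$$\sum_{i\in I_k}w_i\le\omega_k,\qquad\sum_{i\in I_\infty}w_i\le2W2^{-K}. \tag{3.2}$$

If $2^K>2q$, then $I_\infty$ is empty, since every weight is at least $W/q$.

**Lemma 4.** $\mathrm{Branch}(\mathcal S,\delta,\gamma)$ *returns a $(\delta,\gamma)$-net.*

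*Proof.* We use induction on $\dim P$, the case of a point being trivial. Raising the weights only increases distances, so we work with the raised weights. Fix $x\in P$. We construct a short polygonal path from $x$ to a returned point.

*Boxes.* For each $k$ choose integers $a_j\ge0$ such that $x$ lies in

$$Q_k=\{x'\mid\tau e^{a_jh_k}\le\xi_j^{\Delta_k}(x')\le\tau e^{(a_j+1)h_k},\ j=0,\dots,d\}\subseteq\Delta_k.$$

Put $R_0=P$ and $R_k=P\cap Q_1\cap\dots\cap Q_k$. Distances are Euclidean norms of increments of the vector $\psi=(\sqrt{w_i}\ln v_i)_i$. We use three estimates for these increments.

(a) Between two points of $P\cap Q_k$, the part in $I_k$ has norm at most $2h_k\sqrt{\omega_k}=2\delta'$. This follows from Lemma 2 and (3.2).

(b) Between two points of $P$, the part in $I_\infty$ has norm at most $\delta/4$. Indeed, either $I_\infty$ is empty, or $2^K>32m^2$ and the squared norm is at most $2W2^{-K}\ell^2\le\delta^2/16$.

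(c) Between two points of $P\cap\Delta_k$, the part in $I_k\cup\dots\cup I_K\cup I_\infty$ has norm at most their distance in $\mathcal S_{\Delta_k}$. For $I_k$ this follows from Lemma 2, (3.2) and the weights $4\omega_k$. The functions in the later classes conflict with $\Delta_k$, so they belong to $\mathcal S_{\Delta_k}$.

*The path.* Choose $o\in P$ with $|\phi(o)-\phi(x)|\ge1/2$. The segment from $x$ to $(1-\gamma')x+\gamma'o$ meets a hyperplane of level $0$. The *initial move* follows this segment until it first lies on such a hyperplane or on a bounding hyperplane of some $Q_k$. This move stays in $R_K$.

Suppose now that the current point $x'$ lies in $R_k$ and on a hyperplane of level $k$, which belongs to $\Delta_k$ if $k\ge1$. Then $x'$ lies in the corresponding child. By induction, that child returns a point $z$ within distance $\delta'$ of $x'$ in its own pseudometric, with $z\in(1-\gamma')x'+\gamma'P$. A *move of level $k$* goes from $x'$ toward $z$ as follows.

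- If $k=0$ or $z\in R_{k-1}$, go to $z$ and end the path.
- Otherwise stop at the last point of the segment in $R_{k-1}$. This point lies in $R_{k'}$ and on a bounding hyperplane of $Q_{k'}$, for some $1\le k'<k$. Continue with a move of level $k'$.

The levels strictly decrease, and a move of level $0$ or $1$ ends the path. So at most $K$ moves follow the initial one, and the path ends at a returned point $z$. Affine functions are monotone along segments. Therefore each of these later moves, even if stopped early, has length at most $\delta'$ in the pseudometric of its child.

*The distance.* Say that $I_k$ is *confined* during the initial move and during the moves of level greater than $k$. These moves form an initial part of the path, and that part lies in $P\cap Q_k$. By (a), the net increment of the $I_k$-part of $\psi$ over it has norm at most $2\delta'$.

The unconfined coordinates change by at most $\delta/4$ in the initial move, by (b). They change by at most $\delta'$ in each later move. For levels $k\ge1$ this is (c), and for level $0$ it holds because the child contains all the functions. Hence

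$$\rho_{\mathcal S}(x,z)\le2K\delta'+\delta/4+K\delta'=\delta.$$

*The second net condition.* The set $(1-\gamma')x'+\gamma'P$ is convex and contains $x'$. So every move starting at $x'$ ends in it. There are at most $K+1$ moves, and $(1-\gamma')^{K+1}\ge1-\gamma$. Therefore $z\in(1-\gamma)x+\gamma P$. □

**Theorem 3.** *The algorithm returns a global $\epsilon$-optimal solution of LMP.*

*Proof.* If $\mathcal P$ is a point, then $Z$ is admissible. Otherwise let $t\in\mathcal P$.

By Lemmas 3 and 4, some $z\in Z_0$ satisfies $\rho^0(t,z)^2\le\epsilon/2$ and $z\in\frac12t+\frac12\mathcal P$. The latter gives $t_i\le2z_i$. So $Z_0$ is admissible.

By Lemma 4 and maximality, some $z\in Z_1$ satisfies $\rho^1(t,z)\le1/2$. Then $|\ln(t_i/z_i)|\le1/2$ for all $i$, and $\rho^0(t,z)^2\le\epsilon/4$. So $Z_1$ is admissible too.

By Theorem 2, some recorded point has $\ln f\le\ln f^*+\epsilon/2+\epsilon/2$. □

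### 3.5. Complexity analysis

**Lemma 5.** *For a system of type $(d,q,\ell,W)$, put $\kappa=2+\ln\min\{q,m\}$. Then*

$$|\mathrm{Branch}(\mathcal S,\delta,\gamma)|\le C\,(m/\gamma)^d\kappa^{d(d+1)}.$$

*Proof.* We use induction on $d$, and may assume $\dim P=d\ge1$. By its definition, $K\le C\kappa$ and $2^K\le64m^2$. In particular $m2^{-k/2}\ge1/8$ for $k\le K$.

For $1\le k\le K$, the cover $\Xi_k$ has at most $C2^{kd/2}$ simplices. The number of children of each simplex is at most

$$(d+1)(1+C\ell/h_k)\le C\kappa\,m2^{-k/2}.$$

The parameters of each child satisfy

$$m'\le C\kappa\,m2^{-k/2},\qquad1/\gamma'\le C\kappa/\gamma,\qquad\kappa'\le C\kappa.$$

By induction, level $k$ therefore contributes at most

$$C\,2^{kd/2}\cdot\kappa m2^{-k/2}\cdot\Big(\frac{\kappa^2m2^{-k/2}}{\gamma}\Big)^{d-1}\kappa^{d(d-1)}\le C\,(m/\gamma)^d\kappa^{d(d+1)-1}$$

points. The powers of $2^k$ have cancelled.

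Level $0$ has at most $C\kappa/\gamma$ children, each with $m'\le C\kappa m$, so it obeys the same bound. Summing over the $K+1\le C\kappa$ levels completes the proof. □

For (1.3) we bound a Riemannian volume. For a system on a $d$-dimensional polytope, put

$$a_i=\nabla\ln v_i,\qquad H=\sum_iw_ia_ia_i^T,\qquad V(\mathcal S)=\int_P\sqrt{\det H(x)}\,dx,$$

with $V=1$ when $d=0$. The matrix $H$ is the Hessian of the weighted logarithmic barrier $-\sum_iw_i\ln v_i$.

**Lemma 6.** *A system of type $(d,q,\ell,W)$ with $\dim P=d$ satisfies*

$$V(\mathcal S)\le C\,\ell^dW^{d/2}(2+\ln q)^{\beta(d)}.$$

*Proof.* The case $d=0$ is trivial. We prove the case $d=2$ directly, and obtain every other case from dimension $d-1$.

*The case $d=2$.* Parametrize any segment in $P$ by $a\in[0,1]$. If $v_j$ increases along it, then $v_j'\le e^\ell v_j(0)$, so $v_j'/v_j\le1/(a+e^{-\ell})$. The decreasing case is symmetric. Hence the integral of $\max_j|(\ln v_j)'|$ along the segment is at most $2\ln(1+e^\ell)\le4\ell$.

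Put $D_i=\max_j|\det(a_i,a_j)|$. Slicing $P$ by the level lines of $v_i$ gives $\int_PD_i\le4\ell^2$. Moreover,

$$\det H=\sum_{i<j}w_iw_j\det(a_i,a_j)^2\le\sum_{i<j}w_iw_jD_iD_j\le\Big(\sum_iw_iD_i\Big)^2.$$

Thus $V\le4\ell^2W$.

*The induction step.* Raise the weights, which does not decrease $V$. Form $\Xi_k$ and $\mathcal S_\Delta$ as in Section 3.1, but take $K$ to be the least integer with $2^K>2q$. Then $I_\infty=\emptyset$ at every point.

Fix $x\in P$ and its classes $I_k$. Let $H_k$ and $H_{\ge k}$ be the parts of $H$ that come from $I_k$ and from $I_k\cup\dots\cup I_K$. Expand $\det H$ by the Cauchy–Binet formula, and group the $d$-element index sets by the first class they meet. This gives

$$\det H\le\sum_k\sum_{i\in I_k}w_i\,a_i^T\operatorname{adj}(H_{\ge k})\,a_i=\sum_k\operatorname{tr}\big(\operatorname{adj}(H_{\ge k})H_k\big).$$

Let $G_\Delta$ be the matrix $H$ of the system $\mathcal S_\Delta$, and let $\eta_j^\Delta=\nabla\ln\xi_j^\Delta$. For $\Delta=\Delta_k$, Lemma 2 and (3.2) give

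$$H_k\preceq4\omega_k\sum_j\eta_j^\Delta(\eta_j^\Delta)^T,\qquad H_{\ge k}\preceq G_\Delta.$$

For positive semidefinite $G$ and $\eta\ne0$ we have $\eta^T\operatorname{adj}(G)\eta=|\eta|^2\det(G|_{\eta^\perp})$. In particular, the adjugate is monotone on such matrices. Taking square roots term by term, we obtain

$$\sqrt{\det H(x)}\le\sum_{k=1}^K\ \sum_{\substack{\Delta\in\Xi_k\\ x\in\Delta}}\ \sum_{j=0}^d2\sqrt{\omega_k}\,|\eta_j^\Delta|\sqrt{\det\big(G_\Delta|_{(\eta_j^\Delta)^\perp}\big)}.$$

Integrate each term over $P\cap\Delta$, slicing by the level sets of $\ln\xi_j^\Delta$. The slicing parameter ranges over an interval of length at most $C\ell$. The integral over each $(d-1)$-dimensional slice is the volume of a system of type $(d-1,q+d+1,C\ell,C\omega_k)$. Hence

$$V\le C\ell^d(2+\ln q)^{\beta(d-1)}\sum_{k=1}^K2^{k\lfloor d/2\rfloor}\omega_k^{d/2}.$$

For odd $d$ the last sum is geometric and at most $CW^{d/2}$, and $\beta(d)=\beta(d-1)$. For even $d\ge4$ it is at most $CKW^{d/2}\le C(2+\ln q)W^{d/2}$, and $\beta(d)=\beta(d-1)+1$. □

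**Theorem 4.** *For every LMP with $q\ge1$ and every $\epsilon>0$, after the $2q$ linear programs of Step 0 the algorithm obtains a global $\epsilon$-optimal solution in at most*

$$C_r\min\Big\{M^r\Lambda^{r(r+1)},\ \ (1+L)^r\Big(q+\frac W\epsilon\Big)^{r/2}(2+\ln q)^{\beta(r)}\Big\}$$

*iterations, where $C_r$ depends only on $r$.*

*Proof.* Correctness is Theorem 3. If $\mathcal P$ is a point there is one iteration, so assume $L>0$ and $r\ge1$.

In Step 1, Lemma 3 gives $m\le CM$ and $\kappa\le C\Lambda$. By Lemma 5, $|Z_0|\le CM^r\Lambda^{r(r+1)}$.

To bound $|Z_1|$, extend $\mathcal S^1$ to the polytope

$$\mathcal P^+=\{t\in\mathcal E\mid\underline t_i/2\le t_i\le2\bar t_i\ \text{ for all } i\in J\}.$$

This system has type $(r,q,L+2,q+W/\epsilon)$. For $z\in Z_1$, consider the Dikin ellipsoid

$$E_z=\Big\{t\in\mathcal E\ \Big|\ \sum_{i\in J}(1+\alpha_i/\epsilon)(t_i/z_i-1)^2\le16^{-2}\Big\}.$$

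On $E_z$ we have $|t_i/z_i-1|\le1/16$. This has three consequences:

- $E_z\subseteq\mathcal P^+$, so $\mathcal P^+$ has dimension $r$.
- $\rho^1(t,z)\le1/8$ on $E_z$, so the ellipsoids are pairwise disjoint.
- $H(t)\succeq H(z)/4$ on $E_z$, so $\int_{E_z}\sqrt{\det H}$ is at least $32^{-r}$ times the volume of the unit ball in $\mathbb R^r$.

Thus $|Z_1|$ is at most $C$ times the volume of the extended system. Lemma 6 gives the second bound. □

Steps 1 and 2 take place in $\mathcal P$ and do not involve the constraints of $\mathcal Y$. Their recursion has depth at most $r$. For fixed $r$ they use a number of real operations, including $\exp$ and $\ln$, that is polynomial in $q$, $L$ and $W/\epsilon$. We have not optimized this polynomial.

## 4. Worst-case problems

We now show that Theorem 4 is nearly best possible. An *oracle algorithm* knows $f$ and $\mathcal H^0$, and learns about $\mathcal Y$ only through queries. A query is a lower semicontinuous function

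$$\varphi:\{y\mid u_i(y)>0\text{ for all }i\}\to\mathbb R\cup\{+\infty\}$$

with convex sublevel sets. The answer is a minimizer of $\varphi$ over $\mathcal Y$.

The model allows arbitrary convex constraints to be added to $\mathcal Y$. It includes $\mathrm{CP}(z)$, and it includes the linear relaxations of [1] once their auxiliary variables are eliminated. The proof below is a resisting-oracle argument in the style of [17].

Consider the objective

$$f(y)=\prod_{j=0}^ry_j^{\,a},\qquad y\in\mathbb R^{r+1},$$

where each power $y_j^a$ may be split into any number of factors with positive exponents. Its rank is $r$, and $ra\le W\le(r+1)a$. Every $q\ge r$ can occur. For integer $a$, so can the case of $p=(r+1)a$ unit exponents.

**Theorem 5.** *Let $r\ge1$, $L>0$ and $0<\epsilon\le a$. There is a family of polytopes in the positive orthant, with a common rectangle $\mathcal H^0$ of logarithmic range at most $L$, that has the following property. Every oracle algorithm, possibly randomized, that finds a global $\epsilon$-optimal solution with probability at least $1/2$ on each of them makes at least*

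$$\frac12\Big(\frac{L\sqrt{a/\epsilon}}{5(r+1)}\Big)^r-1$$

*queries in the worst case.*

*Proof.* Put $h=5\sqrt{\epsilon/a}$ and $n_0=\lfloor L/((r+1)h)\rfloor$. For $k\in\{0,\dots,n_0\}^r$, let $k_0=-\sum_{j=1}^rk_j$ and

$$z^k=(e^{k_0h},\dots,e^{k_rh}).$$

There are $N=(n_0+1)^r\ge(L/((r+1)h))^r$ such points, and $\ln f(z^k)=0$ for each. Define

$$\mathcal Y_\circ=\operatorname{conv}\Big(\{e\,z^k\}_k\cup\{\tfrac12(z^k+z^l)\}_{k\ne l}\Big),\qquad\mathcal Y_k=\operatorname{conv}(\mathcal Y_\circ\cup\{z^k\}).$$

On all these polytopes, a ratio $y_i/y_j$ has the same extreme values as on the points $z^k$. So the rectangle is common, and its logarithmic range is at most $(r+1)n_0h\le L$.

We have $\ln f(ez^k)=(r+1)a>\epsilon$. For $k\ne l$,

$$\ln f\Big(\frac{z^k+z^l}2\Big)=a\sum_{j=0}^r\ln\cosh\frac{(k_j-l_j)h}2\ge a\ln\Big(1+\frac{25\epsilon}{8a}\Big)>\epsilon,$$

where the last step uses $e^c\le1+2c$ for $0\le c\le1$. Since $\ln f$ is concave, $\ln f>\epsilon$ on $\mathcal Y_\circ$. So no point of $\mathcal Y_\circ$ is $\epsilon$-optimal for any $\mathcal Y_k$.

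Next, a convex set $Q$ disjoint from $\mathcal Y_\circ$ meets at most one $\mathcal Y_k$. Suppose instead that $Q$ contains

$$y=(1-s)y_\circ+sz^k\qquad\text{and}\qquad y'=(1-s')y'_\circ+s'z^l,$$

with $k\ne l$ and $y_\circ,y_\circ'\in\mathcal Y_\circ$. Then $s,s'>0$, and $Q$ also contains

$$\frac{s'y+sy'}{s+s'}=\frac{s'(1-s)y_\circ+s(1-s')y'_\circ+2ss'\cdot\frac12(z^k+z^l)}{s+s'}\in\mathcal Y_\circ,$$

which is a contradiction.

For each query $\varphi$, fix a minimizer over $\mathcal Y_\circ$. Let the oracle for $\mathcal Y_k$ return this point whenever it is also a minimizer over $\mathcal Y_k$. The set $\{y\mid\varphi(y)<\min_{\mathcal Y_\circ}\varphi\}$ is convex and disjoint from $\mathcal Y_\circ$. So this answer is valid for all but at most one $k$.

Fix the random choices of an algorithm that makes at most $T$ queries, and run it with the answers for $\mathcal Y_\circ$. The run is the same on all but at most $T$ of the $\mathcal Y_k$. Its output is $\epsilon$-optimal for at most one $\mathcal Y_k$, as we see by taking $Q$ to be that single point. So the algorithm succeeds on at most $T+1$ of the $N$ problems. Averaging over its random choices gives $T+1\ge N/2$. □

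Since $W$ and $a$ agree up to a factor depending only on $r$, this is the lower bound of order $M^r$ stated in the introduction.

## 5. Conclusions

For fixed rank $r$, the iteration bound $(p\theta\lambda\Omega/\epsilon)^p$ of [1] can be replaced by $(1+L\sqrt{W/\epsilon})^r$ times a polylogarithmic factor. Once the initial rectangle is known, the number of factors affects the new bound only through their total exponent $W$. For $\epsilon\le W/(r+1)$ the bound is optimal among oracle algorithms up to that polylogarithmic factor. It is optimal up to a constant when $q$ or $L$ is bounded, and also when $r\le3$, $L\ge1$ and $\epsilon\le W/q$.

We have not removed the logarithmic factors in the remaining cases. The constants $C_r$ grow rapidly with $r$, and we make no claim about practical performance. The lower bound does not apply to algorithms that read the constraint matrix directly.
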